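# Regret and Sample Complexity of Online Q-Learning with Linear Function Approximation via Path-Following Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove regret and sample complexity bounds for online Q-learning with linear function approximation in discounted Markov decision processes (MDPs), without bonuses, target networks, replay or projection. We first show that tabular guarantees do not carry over. In a two-state MDP whose features represent every Q-function, $\epsilon_n$-greedy Q-learning takes the wrong action with asymptotic frequency one. We then remove the failure by smoothing the maximum in the target at the temperature of the Boltzmann policy, and lowering this temperature slowly from a high value. With high probability, the iterates converge to $Q^\star$ for every discount factor, in every linear MDP whose features are excited by random actions. Suitable schedules give error $\tilde O(n^{-1/2})$ or regret $\tilde O(N^{3/4})$. The regret improves to $\tilde O(N^{2/3})$ if updates may be paused, and to $\tilde O(\sqrt N)$ if every policy excites the features. Under a margin condition, the unsmoothed update attains regret near $N^{2/3}$ after a warm-up of the discount factor. The analysis rests on a concentration bound for stochastic approximation that is stable only in a shrinking ball around a moving point.

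## 1 Introduction

In practice, Q-learning combines three ingredients: a parametrized Q-function, semi-gradient updates, and $\epsilon$-greedy or Boltzmann exploration. Singh et al. (2026) showed that such exploration suffices for sublinear regret when the Q-function is a table. Their Smoothed $\epsilon_n$-Greedy (S$\epsilon$G) algorithm has regret near $\tilde O(N^{9/10})$. They asked whether $N^{2/3}$ is attainable, and singled out function approximation as an important extension.

With function approximation, even convergence is in question. Tabular analyses use the fact that the averaged update is a sup-norm contraction. Sharing parameters destroys this property, and the iterates can diverge (Baird, 1995). Nearly greedy behavior restores boundedness (Meyn, 2024; Liu et al., 2025), but bounded iterates need not give a good policy.

This leaves a basic question. If the features are expressive enough, does online Q-learning learn to act optimally? We show that it does not in general, and that it does once the problem is introduced gradually. The reason is local. Near the solution of the smoothed Bellman equation, the derivative of the target is the behavior policy itself, so the update is as stable as on-policy temporal-difference learning. The stable region has radius proportional to the temperature. At a high temperature it contains the initial point, and slow cooling keeps the iterates inside it all the way to $Q^\star$.

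### 1.1 Main contributions

**Linear regret with perfect features.** We construct a deterministic two-state MDP with linearly independent features on which $\epsilon_n$-greedy and S$\epsilon$G Q-learning have linear regret (Theorem 4.1). There is no approximation error and no spurious fixed point. Each time the algorithm finds the optimal action, it unlearns it.

**Convergence and regret for every discount factor.** With a soft target and slow cooling, we obtain convergence to $Q^\star$, polynomial sample complexity and sublinear regret (Theorems 4.2 and 4.3). The state space may be infinite. The features need only approximate a one-parameter family of functions, so Bellman completeness is not required. Theorem 4.4 treats the hard maximum under a margin condition. To our knowledge, these are the first guarantees of this kind for Q-learning with general linear features, a single parameter vector and scalar stepsizes.

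**A path-following concentration bound.** Theorem 2.1 keeps a stochastic approximation (SA) scheme inside a moving, shrinking ball, and assumes no stability outside it. Its proof uses neither stationary distributions nor Poisson equations.

### 1.2 Past works

For tabular Q-learning, see Li et al. (2024) for sample complexity and Singh et al. (2026) for regret without optimism.

With linear features, convergence is known under conditions that tie the behavior policy and the features to the discount factor (Melo et al., 2008; Chen et al., 2022). Rubtsov et al. (2026) use such a condition for soft targets. Guarantees for linear SARSA require a policy that depends weakly on the parameters (Zou et al., 2019), which excludes low temperatures. Other guarantees add target networks or replay (Agarwal et al., 2022; Zanette and Wainwright, 2022; Chen et al., 2023). Optimistic least-squares methods attain $\sqrt N$ regret in episodic linear MDPs without any excitation assumption (Jin et al., 2020). Our subject is the plain recursion, and we do not improve on that rate.

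Convergence to bad policies is shown by Young and Sutton (2020) and Gopalan and Thoppe (2022). Mehta and Meyn (2026) find multiple fixed points even when $Q^\star$ is representable. These examples rely on a restricted function class, whereas ours does not.

Several of our ingredients are known. On-policy stability is due to Tsitsiklis and Van Roy (1997). Soft targets and cooling appear in Fox et al. (2016) and Asadi and Littman (2017), and Kim et al. (2019) observed empirically that soft targets can replace target networks. Increasing the discount factor is a heuristic of François-Lavet et al. (2015).

The closest theoretical work is van der Laan and Kallus (2025). They prove local contraction of soft fitted Q-iteration in the stationary norm of the soft-optimal policy, and propose temperature continuation. Their method is offline and reweights regressions by stationary density ratios. We use the same local principle, but make one unweighted update per transition on self-generated data, and we bound regret.

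### 1.3 Outline and notation

Section 2 states the SA bound, Section 3 describes the algorithm, and Section 4 gives its guarantees. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb E_n$ for expectation given $\mathcal F_n$. The letters $\mathfrak c$ and $C$ denote a small and a large universal constant. The notation $\tilde O$ hides logarithms and factors independent of $n$ and $N$.

## 2 Concentration bounds for stochastic approximation

Consider the iteration
$$x_{n+1}=x_n+\beta_n\phi_nD_{n+1},\qquad n\ge0. \tag{1}$$
Here $x_n,\phi_n\in\mathbb R^d$ are $\mathcal F_n$-measurable, $\|\phi_n\|\le1$, and the scalar $D_{n+1}$ is $\mathcal F_{n+1}$-measurable. We want the iterates to follow a deterministic path $x_n^\star$. Put
$$\Delta_n=x_n-x_n^\star,\qquad e_n=\langle\phi_n,\Delta_n\rangle .$$

Fix $g,\delta\in(0,1)$, $B>0$ and an integer $\tau\ge1$. The stepsizes $\beta_n$, excitation levels $\kappa_n\le1$ and radii $\rho_n\le B$ are deterministic, positive and nonincreasing. Let $\alpha_n=g\kappa_n\beta_n$ and $L_n=\log((n+3)/\delta)$.

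**Assumption 1.** On the event $\|\Delta_n\|\le\rho_n$, we have $|D_{n+1}|\le B$ and
$$|\mathbb E_nD_{n+1}+e_n|\le(1-g)\big(\mathbb E_ne_{n+1}^2\big)^{1/2}+4\beta_nB+\mathfrak c\,g\sqrt{\kappa_n}\,\rho_n .$$

This replaces contraction. The error that one step inherits from its target must be smaller than the error that the next step corrects.

**Assumption 2.** $\mathbb E_n\sum_{j=1}^{\tau}\phi_{n+j}\phi_{n+j}^\top\succeq\tau\kappa_nI$.

**Assumption 3.** For all $n$:

- **(a) Slow schedules.** Each of the sequences $z=\beta,\kappa,\rho$ satisfies $z_{n+1}\ge(1-\mathfrak c\alpha_n)z_n$.
- **(b) Slow path.** $\|x^\star_{n+1}-x^\star_n\|\le\mathfrak c\alpha_n\rho_n$.
- **(c) Small steps.** $\tau\beta_nB^2L_n\le\mathfrak c\,g\kappa_n\rho_n^2$.

### 2.1 Concentration bound

**Theorem 2.1.** *There is a universal $\mathfrak c>0$ for which the following holds. Let $\bar n\le\infty$. Suppose that Assumption 1 holds for $n<\bar n$, that Assumptions 2 and 3 hold, and that $\|\Delta_0\|\le\rho_0/4$. Then, with probability at least $1-\delta$,*
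$$\|x_n-x_n^\star\|\le\rho_n\qquad\text{for all finite }n\le\bar n .$$

The proof uses the Lyapunov function $\|\Delta_n\|^2-\beta_ne_n^2$. Its second term cancels the bootstrapping error along the trajectory, so the sampling distribution may depend on the iterates in any way that the assumptions allow.

## 3 Online Q-learning

Consider an MDP with a standard Borel state space, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma<1$. Let $H=1/(1-\gamma)$, and let $V^\star,Q^\star$ be the optimal value functions. Given features with $\|\phi(s,a)\|\le1$, the estimate is $Q_n=\langle\phi,\theta_n\rangle$.

For $q\in\mathbb R^{\mathcal A}$ and a temperature $\lambda>0$, define
$$\sigma_\lambda(q)(a)\propto e^{q(a)/\lambda},\qquad V_\lambda(q)=\lambda\log\Big(\frac1{|\mathcal A|}\sum_ae^{q(a)/\lambda}\Big).$$
For $\lambda=0$, let $\sigma_0$ select a maximizer and let $V_0=\max$. After a transition $(s_n,a_n,s_n')$, the update is
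$$\theta_{n+1}=\theta_n+\beta_n\phi(s_n,a_n)\Big(r(s_n,a_n)+\gamma V\big(Q_n(s_n',\cdot)\big)-Q_n(s_n,a_n)\Big). \tag{2}$$
We call $V=V_0$ the *hard target* and $V=V_{\lambda_n}$ the *soft target*.

> **Algorithm 1 (online linear Q-learning).** Set $\theta_0=0$. In round $n=0,1,\dots$:
>
> 1. With probability $1-\epsilon_n$, let $s_n$ be the current state and draw $a_n\sim\sigma_{\lambda_n}(Q_n(s_n,\cdot))$.
> 2. Otherwise explore, using one of two rules fixed in advance.
>    - *One-step:* let $s_n$ be the current state and draw $a_n$ uniformly.
>    - *Burst:* draw $k$ uniformly from $\{0,\dots,\tau-1\}$ and take $k$ uniform actions without updating. Let $s_n$ be the state reached, and draw $a_n$ uniformly.
> 3. Execute $a_n$, move to $s_n'$, and apply (2).

With one-step exploration, a round is one time step and the policy is the S$\epsilon$G policy of Singh et al. (2026). Bursts are a form of temporally extended exploration (Dabney et al., 2021).

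Write $(S_m,A_m)$ for the pair at time step $m$, and let $\Sigma(s)=|\mathcal A|^{-1}\sum_a\phi(s,a)\phi(s,a)^\top$.

**Assumption 4.** There are $\tau\ge1$ and $\mu\in(0,1]$ such that, from every initial state, the uniformly random policy satisfies
$$\mathbb E\sum_{m<\tau}\Sigma(S_m)\succeq\tau\mu I. \tag{3}$$
If one-step exploration is used, (3) holds under every policy, including history-dependent ones.

Consider a finite MDP whose features span $\mathbb R^d$. The requirement for bursts holds whenever the MDP is communicating. The requirement for one-step exploration holds whenever every policy reaches every state, which is the setting of Singh et al.

We call the MDP *self-exciting* if every policy satisfies (3) with $\phi(S_m,A_m)\phi(S_m,A_m)^\top$ in place of $\Sigma(S_m)$.

### 3.1 Regret in discounted Q-learning

Let $\mathcal H_m$ be the history up to and including $A_m$. As in Singh et al. (2026), the regret is
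$$\mathcal R_N=(1-\gamma)\sum_{m<N}\Big(V^\star(S_m)-\mathbb E\Big[\sum_{j\ge m}\gamma^{j-m}r(S_j,A_j)\,\Big|\,\mathcal H_m\Big]\Big).$$
Every time step is counted, whether or not it produces an update. The *gap* of a pair is $\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a)$.

## 4 Performance of linear Q-learning

### 4.1 Q-learning from a cold start

We first keep the tabular algorithm and its schedules, and change only the features.

**Theorem 4.1.** *There are a deterministic two-state MDP with $\gamma=1/2$, linearly independent features for its three distinct state-action pairs, and $\eta>0$ with the following property. Run Algorithm 1 with one-step exploration and either target. Suppose that $\epsilon_n,\lambda_n\in[0,\eta]$ tend to zero, and that*
$$\beta_n=\beta_0(1+n/n_0)^{-\omega},\qquad \omega\in(0,1),\quad 0<\beta_0\le\eta,\quad n_0\ge1/\eta .$$
*Then, with probability at least $1-\sum_ne^{-\eta/\beta_n}$, the only rewarding action is taken with asymptotic frequency zero, and $\mathcal R_N/N\to1/2$.*

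Every policy visits both states, and $\epsilon_n$ may vanish arbitrarily slowly. The theorem covers the schedules behind the $N^{9/10}$ bound of Singh et al., with probability tending to one as their $n_0$ grows.

The mechanism is a cycle. Using the good action raises the value of the preceding state. Shared parameters pass this increase to the bad action until it becomes greedy. Correcting the bad action's estimate then lowers the good action's estimate twice as fast. Exploration slowly repairs the damage, and the cycle repeats.

### 4.2 Q-learning with slow cooling

Let $Q^\star_\lambda$ solve $Q(s,a)=r(s,a)+\gamma\,\mathbb E[V_\lambda(Q(s',\cdot))\mid s,a]$. We measure the quality of the features by
$$\zeta=\sup_{\lambda>0}\ \inf_\theta\|Q^\star_\lambda-\langle\phi,\theta\rangle\|_\infty .$$
In a linear MDP (Jin et al., 2020), the reward and the conditional expectations of bounded functions are linear in $\phi$. Hence $\zeta=0$.

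Fix $\mathfrak d\in[0,1/2)$ and $0<\epsilon_0\le1/(4H)$. With $t_n=1+n/n_0$, set
$$\epsilon_n=\epsilon_0t_n^{-\mathfrak d},\quad \beta_n=\frac K{n_0}t_n^{\mathfrak d-1},\quad \rho_n=\frac{4H}{\sqrt\mu}\,t_n^{\mathfrak d-1/2}\sqrt{1+(1-2\mathfrak d)\log t_n},\quad \lambda_n=4\sqrt H\rho_n . \tag{4}$$
Let $\kappa_n=\mu\epsilon_n/2$. In a self-exciting MDP we also allow $\epsilon_0=\mathfrak d=0$, with $\kappa_n=\mu$. The constants $K$ and $n_0\ge3$ must satisfy
$$K\ge\frac{CH^{5/2}\log|\mathcal A|}{\kappa_0\sqrt\mu},\qquad n_0\ge\frac{C\tau HK\log(n_0/\delta)}{(1-2\mathfrak d)\kappa_0}. \tag{5}$$

**Theorem 4.2.** *Under Assumption 4, run Algorithm 1 with the soft target and schedules (4)–(5). With probability at least $1-\delta$,*
$$\|Q_n-Q^\star\|_\infty\le2H\lambda_n\log|\mathcal A|=\tilde O\big(n^{\mathfrak d-1/2}\big)$$
*for every $n$ such that $\rho_n\sqrt{\mu\kappa_n}\ge CH\zeta$. If $\zeta=0$, this includes all $n$, and $Q_n\to Q^\star$ on this event.*

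**Remark 1.** Take $\mathfrak d=0$, $\epsilon_0=1/(4H)$, and $K,n_0$ of the smallest permitted order. If $\zeta=0$, accuracy $\varepsilon$ takes $\tilde O(\mathrm{poly}(H,\tau,1/\mu)\,\varepsilon^{-2})$ steps of a single trajectory. For arbitrary features, stopping at the last $n$ covered by the theorem gives error $O(H^3\zeta\log|\mathcal A|/\mu)$. The number of states does not appear, and $d$ enters only through $\mu$.

One of the regret bounds uses *pauses*, in the manner of Langford and Zhang (2007). Before a burst in round $n$, the agent acts greedily for $Q_n$, without updating, until at least $n^{3/2}$ time steps have elapsed in total.

**Theorem 4.3.** *In the setting of Theorem 4.2, let $\zeta=0$. Each of the following holds for all $N$ simultaneously, with probability at least $1-3\delta$.*

1. *$\mathcal R_N=\tilde O(N^{1-\mathfrak d}+N^{1/2+\mathfrak d})$. For $\mathfrak d=1/4$, this is $\tilde O(N^{3/4})$.*
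2. *With bursts, pauses and $\mathfrak d=0<\epsilon_0$, $\mathcal R_N=\tilde O(N^{2/3})$.*
3. *In a self-exciting MDP with $\epsilon_0=\mathfrak d=0$, $\mathcal R_N=\tilde O(\sqrt N)$.*
4. *If the nonzero gaps are bounded away from zero, as in every finite MDP, then $\mathcal R_N=\tilde O(N^{1-\mathfrak d})$ for each $\mathfrak d<1/2$.*

In parts 1–3, the hidden factors are polynomial in $H,\tau,1/\mu,1/\kappa_0,n_0$ and do not depend on the gaps. In part 4 the constant depends on the smallest gap, but the algorithm does not.

### 4.3 Q-learning with a discount warm-up

If near-ties between actions are rare, the environment supplies the smoothing. We use a margin condition related to that of Farahmand (2011).

**Assumption 5.** There is $M<\infty$ such that the following holds for each discount factor $\gamma'\in[0,\gamma]$. The optimal Q-function is linear in $\phi$. From any pair $(s,a)$ and for any $y>0$, the probability that the next state has an action with gap in $(0,y]$ is at most $My$.

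For example, take a linear MDP and add to each action's reward an independent bounded shock with bounded density. The assumption holds if the shocks are observed before acting and included as a feature.

**Theorem 4.4.** *Under Assumptions 4 and 5, fix $\mathfrak d\in(0,1/3)$ and take $\epsilon_n,\beta_n$ from (4). Run Algorithm 1 with $\lambda_n=0$ and the hard target, replacing $\gamma$ in (2) by*
$$\gamma_n=\gamma\min\{1,\max\{0,\ t_n/t_\star-1\}\}.$$
*Choose $t_\star$, then $K$, then $n_0$ sufficiently large. With probability at least $1-3\delta$, we have $\|Q_n-Q^\star\|_\infty\le\rho_n$ whenever $t_n\ge2t_\star$, and $\mathcal R_N=\tilde O(N^{1-\mathfrak d})$ for all $N$.*

With one-step exploration, this algorithm is exactly classical $\epsilon_n$-greedy Q-learning after finitely many steps.

**Remark 2.** The MDP of Theorem 4.1 has $\zeta=0$ and satisfies Assumptions 4 and 5. That theorem applies to $\epsilon_n,\beta_n$ in (4) when $\mathfrak d>0$, $\epsilon_0\le\eta$ and $n_0$ is large. Thus neither the high initial temperature nor the warm-up can simply be dropped.

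## 5 Conclusion

Expressive features and persistent exploration do not make online Q-learning converge. Following a path of easier problems does, for every discount factor and with a single parameter vector. The path may be indexed by the temperature or, under a margin condition, by the discount factor.

**Limitations and Future Directions.** The schedules need bounds on $\mu$ and $\tau$, and $\mu$ can be exponentially small in hard exploration problems. We have not optimized the polynomial factors. Without pauses or further assumptions, our gap-free exponent is $3/4$, and we do not know whether $2/3$ is possible. Nonlinear approximators and average rewards remain to be treated.

## A Organization of the appendix

Appendix B proves the SA bound. Appendix C constructs the counterexample. Appendices D and E analyze cooling and the discount warm-up. Appendix F relates regret to the sum of gaps.

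## B Proof of Theorem 2.1

Constants in $O(\cdot)$ are universal here. Assumption 3(c) and $\rho_n\le B$ give
$$\tau\beta_nB\le\mathfrak c g\kappa_n\rho_n,\qquad \tau\alpha_n\le\tau\beta_n\le\mathfrak c,\qquad \beta_n^2B^2\le\mathfrak c\alpha_n\rho_n^2. \tag{6}$$
When $|D_{n+1}|\le B$, Assumption 3(b) also gives
$$\|\Delta_{n+1}-\Delta_n\|\le\beta_nB+\mathfrak c\alpha_n\rho_n\le2\beta_nB. \tag{7}$$
Define $U_n=(\|\Delta_n\|^2-\beta_ne_n^2)/\rho_n^2$.

**Step 1: one update.** Suppose $\|\Delta_n\|\le\rho_n$. Expanding (1) and using (6)–(7),
$$\|\Delta_{n+1}\|^2\le\|\Delta_n\|^2+2\beta_ne_nD_{n+1}+6\mathfrak c\alpha_n\rho_n^2 .$$
By (6), the last two terms in Assumption 1 sum to at most $z=5\mathfrak cg\sqrt{\kappa_n}\rho_n$. Put $v^2=\mathbb E_ne_{n+1}^2$. Young's inequality gives
$$2e_n\mathbb E_nD_{n+1}\le-2e_n^2+(1-g)(e_n^2+v^2)+ge_n^2+\frac{z^2}g=-e_n^2+(1-g)v^2+\frac{z^2}g .$$
Since $\beta_nz^2/g=25\mathfrak c^2\alpha_n\rho_n^2$, it follows that
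$$\mathbb E_n\big[\|\Delta_{n+1}\|^2-\beta_ne_{n+1}^2\big]\le\|\Delta_n\|^2-\beta_ne_n^2-g\beta_nv^2+O(\mathfrak c)\alpha_n\rho_n^2 .$$
We have $\|\Delta_{n+1}\|\le2\rho_n$. By Assumption 3(a), using $(\beta_n,\rho_n)$ in place of $(\beta_{n+1},\rho_{n+1})$ changes $U_{n+1}$ by $O(\mathfrak c\alpha_n)$. Therefore
$$\mathbb E_nU_{n+1}-U_n\le-\frac{g\beta_n}{\rho_n^2}\mathbb E_ne_{n+1}^2+O(\mathfrak c)\alpha_n,\qquad |U_{n+1}-U_n|=O\Big(\frac{\beta_nB}{\rho_n}\Big). \tag{8}$$

**Step 2: one block.** Let $R_n=\|\Delta_n\|/\rho_n$ and suppose $R_n\le3/4$. Over the next $\tau$ steps, $\beta$ and $\rho$ retain at least a fraction $1-\mathfrak c^2$ of their values. Induction with (6)–(7) shows that, for $n\le j\le n+\tau$,
$$\|\Delta_j-\Delta_n\|\le2\mathfrak c\kappa_n\rho_n,\qquad R_j\le R_n+\tfrac1{12}<1. \tag{9}$$
In particular, $e_j^2\ge\langle\phi_j,\Delta_n\rangle^2-4\mathfrak c\kappa_n\rho_n^2$.

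Suppose also that $R_n\ge1/4$. Summing (8) and using Assumption 2 gives
$$\mathbb E_n[U_{n+\tau}-U_n]\le-\big(\tfrac1{16}-O(\mathfrak c)\big)\tau\alpha_n\le-\tau\alpha_n/20 .$$
By (8) and Assumption 3(c), $|U_{n+\tau}-U_n|^2=O(\mathfrak c\tau\alpha_n/L_n)$. For small $\mathfrak c$, Hoeffding's lemma now yields
$$\mathbb E_n\exp\big(6L_m(U_{n+\tau}-U_n)\big)\le1\qquad\text{for every }m\le n. \tag{10}$$

**Step 3: no escape.** We finish with a drift argument in the style of Hajek (1982). Observe the process at multiples of $\tau$. If it leaves the ball by time $\bar n$, then (9) shows that $R_n>3/4$ at an earlier observation time. Take the first such $n$.

Let $m$ be the observation time that follows the last one before $n$ with $R\le1/4$. Then $R_m\le1/3$, and $R\in[1/4,3/4]$ at all observation times in $[m,n)$. Moreover,
$$U_n-U_m\ge(1-\mathfrak c)\tfrac9{16}-\tfrac19>\tfrac13 .$$

For fixed $m$, stop the process $\exp(6L_m(U_\cdot-U_m))$ when the observed $R$ leaves $[1/4,3/4]$, or at the last observation time up to $\bar n$. By (10), it is a nonnegative supermartingale. The probability of such a rise starting at $m$ is therefore at most $e^{-2L_m}=\delta^2/(m+3)^2$. Summing over $m$ proves the theorem. ∎

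## C Proof of Theorem 4.1

### C.1 The example

The state alternates between 1 and 2, starting at 1. At state 1 the two actions are identical and have reward zero. At state 2, action $a$ has reward one and action $b$ has reward zero. Thus $b$ has gap one, for every discount factor. For a small constant $h>0$, the features are
$$f_1=(h,0,0),\qquad f_a=(2,2,3),\qquad f_b=(1,1,0).$$
Dividing them by 5 gives norms below one and is equivalent to dividing the stepsizes by 25. We may therefore work with the features as displayed.

For $\theta=(\theta^1,\theta^2,\theta^3)$, put $w=(\theta^1,\theta^2)$ and $u=3\theta^3$. The Q-values at state 1, at $b$ and at $a$ are, respectively,
$$X=h\theta^1,\qquad Z=\theta^1+\theta^2,\qquad Y=2Z+u .$$
Action $a$ is strictly greedy when $W=Y-Z=Z+u$ is positive. The temporal differences for the hard target are
$$D_1=\tfrac12\max(Y,Z)-X,\qquad D_a=1+\tfrac12X-Y,\qquad D_b=\tfrac12X-Z .$$

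Let $F_a=D_1f_1+D_af_a$ and $F_b=D_1f_1+D_bf_b$. Consider the differential inclusion
$$\dot\theta=pF_a+(1-p)F_b,\qquad p\in[0,1],\quad p=1\text{ if }W>0,\quad p=0\text{ if }W<0. \tag{11}$$
On $\{W\le0\}$, the field $F_b$ keeps $u$ fixed and acts linearly on $w$, say $\dot w=-Gw$. Here
$$\langle w,Gw\rangle=X^2-XZ+Z^2\ge c_h\|w\|^2\quad\text{for some }c_h>0. \tag{12}$$

**Lemma C.1.** *For sufficiently small $h$ and any $\xi>0$, there is $T$ such that every solution of (11) with $\|\theta(0)\|\le h$ and $W(0)>0$ satisfies $\|w(T)\|<\xi$ and $-2<u(T)<-1/2$.*

*Proof.* In this proof, constants in $O(\cdot)$ do not depend on $h$. While $W>0$, the solution follows an affine equation in which
$$D_1=\tfrac12(1-D_a)-\tfrac34X,\qquad \dot W=hD_1+13D_a,\qquad \dot D_a=-(17-h)D_a-(2h-\tfrac12h^2)D_1 .$$
Study this affine equation on $[0,4/h]$. For a constant $\nu=17+O(h)$,
$$\dot D_a=-\nu D_a-h+O(h|X|+h^2),\qquad D_a(0)=1+O(h).$$
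As long as $|X|\le1$, both $D_a$ and $\dot\theta$ are $O(e^{-\nu t}+h)$. Hence $\theta=O(1)$ and $X=O(h)$ on the whole interval. Substituting back,
$$D_a=(1+O(h))e^{-\nu t}-\frac h{17}+O(h^2),\qquad \dot W=(13+O(h))e^{-\nu t}-\frac{9h}{34}+O(h^2).$$
So $W$ increases on $[0,1]$, and
$$W(t)=\tfrac{13}{17}(1-e^{-\nu t})-\tfrac9{34}ht+O(h).$$
Its first zero $t_1$ therefore lies in $[2/h,4/h]$. At that time $Y=Z=-u=1+O(h)$.

At this point, $\dot W=-9h/34+O(h^2)$ under $F_a$, and $\dot W=hD_1+2D_b=-2+O(h)$ under $F_b$. Both are negative, so every solution crosses at once into $\{W<0\}$.

There $u$ is constant, $w$ decays exponentially by (12), and $\dot Z=-2Z+O(h)$. Thus $Z$ cannot return to $-u=1+O(h)$, and $W$ stays negative forever. The decay of $w$ gives a uniform $T$. ∎

Fix a small $h$, set $\xi=h/15$, and take $T$ from the lemma. Constants below may depend on $h$. We next choose a tolerance $\iota$ that is small relative to them, and finally $\eta$.

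### C.2 Reduction to deterministic runs

A *lap* consists of a step at state 1 and the following step at state 2. Lap $k$ has *duration* $b_k=\beta_{2k}$. It is *erratic* if the action chosen at state 2 has a Q-value more than $\iota$ below the maximum.

Call a run *$\iota$-regular* if two conditions hold:

- $\beta_n$, $\lambda_n$ and $1/(n+n_0)$ are at most $\iota$.
- Among any consecutive laps of total duration at most 2, the erratic ones have total duration at most $\iota$.

Choose $\eta$ with $\eta+e^{-\iota/\eta}\le\iota/8$. Each lap is then erratic with conditional probability at most $\iota/8$. Let $E_k$ be the erratic duration in the longest window of duration at most 2 that starts at lap $k$. Since $e^y-1\le2y$ on $[0,1]$,
$$\mathbb Ee^{E_k/b_k}\le e^{\iota/(2b_k)},\qquad\text{so}\qquad \mathbb P(E_k>\iota)\le e^{-\iota/(2b_k)} .$$
The run is thus $\iota$-regular with probability at least $1-\sum_ne^{-\eta/\beta_n}$. Because $\epsilon_n,\lambda_n\to0$, the same estimate and the Borel–Cantelli lemma give a second fact. Almost surely, the erratic duration per window tends to zero.

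In a regular run, on bounded sets, a lap using action $i\in\{a,b\}$ changes $\theta$ by $b_k(F_i(\theta)+O(\iota))$. This holds for both targets, since they differ by at most $\lambda_n\log2$. The coordinate $u$ changes only when $a$ is played.

### C.3 The cycle

Write the change of $w$ in lap $k$ as
$$w\mapsto(I-b_kG)w+b_kp_k .$$
By (12), $\|I-b_kG\|\le1-c_hb_k/2$. On bounded sets, $p_k=O(\iota)$ in nonerratic laps using $b$, and $p_k=O(1)$ in erratic laps. These two kinds of laps therefore contribute $O(\iota)$ to $w$, however long the period considered.

A regular run passes through three phases.

**Rest.** This phase starts with $\|w\|\le\xi$ and $u\in[-2,-1/2]$, and ends when $u\ge-4\xi$. While $\|w\|\le2\xi$, we have $W<-\xi$, so only erratic laps use $a$. Hence $\|w\|\le\xi+O(\iota)\le2\xi$ throughout. Since $D_a\in[1/2,4]$, each lap using $a$ raises $u$ by between $4b_k$ and $40b_k$.

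**Threshold.** This phase starts with $\|w\|\le2\xi$ and $u\in[-4\xi,0]$, and ends when $u\ge20\xi$. The initial point $\theta_0=0$ starts such a phase. While $\|\theta\|\le h$, we have $D_a$ close to 1 and $D_1,D_b$ close to 0. A lap using $a$ then has $\|p_k\|\le3$ and raises $u$ by at least $8b_k$. By induction, up to and including the end of the phase,
$$u\le21\xi,\qquad \|w\|\le3\xi+\tfrac38(u+4\xi)\le13\xi,\qquad \|\theta\|\le15\xi=h .$$
At the end, $W\ge20\xi-13\sqrt2\,\xi\ge\xi$.

**Excursion.** This phase starts in the compact set $\{\|\theta\|\le h,\ W\ge\xi\}$, and lasts until its duration reaches $T$. We claim that for small $\iota$ it ends at a valid start of a rest phase.

We use the standard limit argument for inclusions (Benaïm et al., 2005). If the claim fails, take failing runs with $\iota\to0$ and interpolate them on $[0,T]$. The fields grow linearly, so these paths are uniformly bounded and Lipschitz. Along a subsequence they converge uniformly, and the indicators of using $a$ converge weak-$*$ to some $p(t)$. The erratic duration vanishes, so $p=1$ almost everywhere on $\{W>0\}$, and $p=0$ almost everywhere on $\{W<0\}$. The limit solves (11) and contradicts Lemma C.1.

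The run therefore cycles through these phases, unless it remains in a final rest or threshold phase. During rest and threshold, $u$ rises by at most 3 in total, so laps using $a$ have total duration at most 1. Each cycle thus spends duration at most $T+2$ on $a$.

Completing a rest phase requires erratic duration at least $1/100$. The erratic duration per window tends to zero, so the durations of the rest phases tend to infinity.

Fix a large $\ell$. A sufficiently late window of duration between $\ell$ and $\ell+1$ meets at most two cycles. Since $\omega<1$, its stepsizes differ by a factor of at most 2. The fraction of its laps that use $a$ is then at most $4(T+2)/\ell$. As $\ell$ is arbitrary, $a$ has asymptotic frequency zero. The average gap tends to $1/2$, and Lemma F.1 gives $\mathcal R_N/N\to1/2$. ∎

## D Analysis of slow cooling

### D.1 Local stability of the soft target

**Lemma D.1.** *Let $e=q-q^\circ$ satisfy $\|e\|_\infty\le b$, and let $\pi=\sigma_\lambda(q)$ with $\lambda>0$. Then*
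$$|V_\lambda(q)-V_\lambda(q^\circ)|\le\cosh(b/\lambda)\,(\mathbb E_\pi e^2)^{1/2}.$$

*Proof.* The function $V_\lambda$ is convex with gradient $\sigma_\lambda$. With $\pi^\circ=\sigma_\lambda(q^\circ)$, this gives
$$\mathbb E_{\pi^\circ}e\le V_\lambda(q)-V_\lambda(q^\circ)\le\mathbb E_\pi e .$$
We have $\pi^\circ=\pi Y/\mathbb E_\pi Y$, where $Y=\exp(-e/\lambda)$. Let $c=\cosh(b/\lambda)$. Since $Y$ lies between $\exp(-b/\lambda)$ and $\exp(b/\lambda)$, it satisfies $Y^2\le2cY-1$. Hence
$$\mathbb E_\pi Y^2\le2c\,\mathbb E_\pi Y-1\le c^2(\mathbb E_\pi Y)^2 .$$
Apply the Cauchy–Schwarz inequality to both ends of the first display. ∎

### D.2 Proof of Theorem 4.2

**The path.** The map $V_\lambda$ is monotone and nonexpansive in the sup norm, and it lies between the minimum and the maximum. Its derivative in $\lambda$ is minus the relative entropy of $\sigma_\lambda(q)$ from the uniform law, so it lies in $[-\log|\mathcal A|,0]$. Contraction then gives, for $\lambda,\lambda'\ge0$,
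$$0\le Q_\lambda^\star\le H,\qquad \|Q^\star_\lambda-Q^\star_{\lambda'}\|_\infty\le H|\lambda-\lambda'|\log|\mathcal A| . \tag{13}$$

Assumption 4 provides a distribution on pairs with $\mathbb E\phi\phi^\top\succeq\mu I$. Let $Pf$ be the least-squares coefficient vector of $f$ under this distribution. The map $P$ is linear, recovers $\theta$ from $\langle\phi,\theta\rangle$, and satisfies $\|Pf\|\le\|f\|_\infty/\sqrt\mu$. Set $x_n^\star=PQ^\star_{\lambda_n}$ and $Q_n^\circ=\langle\phi,x_n^\star\rangle$. Then
$$\|x_n^\star\|\le\frac{\rho_0}4,\qquad \|Q_n^\circ-Q^\star_{\lambda_n}\|_\infty\le\frac{2\zeta}{\sqrt\mu},\qquad \|x^\star_{n+1}-x_n^\star\|\le\frac{H\log|\mathcal A|}{\sqrt\mu}(\lambda_n-\lambda_{n+1}). \tag{14}$$

We apply Theorem 2.1 with $x_n=\theta_n$, $\phi_n=\phi(s_n,a_n)$, $g=1/(4H)$ and $B=3\rho_0$. The scalar $D_{n+1}$ is the bracket in (2), and $\mathcal F_n$ is the history through the choice of $(s_n,a_n)$. By (14), $\|\Delta_0\|\le\rho_0/4$.

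**Assumption 2.** Since $n_0\ge\tau$, we have $\epsilon_{n+\tau}\ge\epsilon_n/2$.

- With one-step exploration, $\phi_j\phi_j^\top$ has conditional mean at least $\epsilon_j\Sigma(s_j)$, given the past and $s_j$. Summing and using (3) gives the claim.
- With bursts, the conditional mean is at least $\epsilon_j\mu I$ in every round, wherever the burst starts.
- In the self-exciting case, the claim is the definition.

The argument for bursts is unaffected by pauses, as is the rest of this proof.

**Assumption 3.** Here $\alpha_n=g\kappa_0K/(n+n_0)$. The sequences $\beta_n,\kappa_n,\rho_n,\lambda_n$ are nonincreasing, with relative decrements at most $1/(n+n_0)$. The last bound in (14) is thus at most
$$\frac{4H^{3/2}\log|\mathcal A|}{\sqrt\mu}\cdot\frac{\rho_n}{n+n_0}.$$
The condition on $K$ makes this at most $\mathfrak c\alpha_n\rho_n$, which is (b). It also gives (a).

In (c), the powers of $t_n$ cancel. Moreover,
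$$L_n\le\frac{\log(n_0/\delta)}{1-2\mathfrak d}\big(1+(1-2\mathfrak d)\log t_n\big),$$
so the condition on $n_0$ gives (c).

**Assumption 1.** Suppose $\|\Delta_n\|\le\rho_n$. Then $\|\theta_n\|\le5\rho_0/4$, so $|D_{n+1}|\le1+5\rho_0/2\le B$. By (6)–(7), $\|\Delta_{n+1}\|\le2\rho_{n+1}$. Define
$$\Gamma_n(s)=V_{\lambda_n}(Q_n(s,\cdot))-V_{\lambda_n}(Q_n^\circ(s,\cdot)).$$
By (14), the soft Bellman residual of $Q_n^\circ$ is at most $4\zeta/\sqrt\mu$. Hence
$$|\mathbb E_nD_{n+1}+e_n|\le\gamma\,\mathbb E_n|\Gamma_n(s_n')|+4\zeta/\sqrt\mu .$$
For the indices covered by the theorem, the last term is at most $\mathfrak cg\sqrt{\kappa_n}\rho_n$. Next,
$$\|\Gamma_{n+1}-\Gamma_n\|_\infty\le\beta_nB+\|x^\star_{n+1}-x_n^\star\|+2(\lambda_n-\lambda_{n+1})\log|\mathcal A|\le4\beta_nB .$$

Given $\mathcal F_n$ and $s_n'$, the vector $\theta_{n+1}$ is determined. With probability at least $1-\epsilon_0$, the next updated pair is $s'_n$ together with an action drawn from $\sigma_{\lambda_{n+1}}(Q_{n+1}(s_n',\cdot))$. Apply Lemma D.1 with $b/\lambda=1/(2\sqrt H)$, followed by Jensen's inequality:
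$$\gamma\,\mathbb E_n|\Gamma_{n+1}(s_n')|\le\frac{\gamma\exp(1/(8H))}{\sqrt{1-\epsilon_0}}\big(\mathbb E_ne_{n+1}^2\big)^{1/2}.$$
The prefactor is at most $\exp(-5/(8H))\le1-g$. This verifies Assumption 1.

The covered indices form an initial segment. Theorem 2.1 gives $\|\Delta_n\|\le\rho_n$ on all of them, with probability at least $1-\delta$. By (13)–(14),
$$\|Q_n-Q^\star\|_\infty\le\rho_n+\frac{2\zeta}{\sqrt\mu}+H\lambda_n\log|\mathcal A|\le2H\lambda_n\log|\mathcal A| .\qquad∎$$

### D.3 Proof of Theorem 4.3

By Lemma F.1, it suffices to bound the sum of gaps. Outside pauses, a round has total gap at most $\tau H$.

**Parts 1 and 3.** The first $N$ steps involve at most $N$ rounds. A Boltzmann action has expected $Q_n$-value within $\lambda_n\log|\mathcal A|$ of the maximum. Given the history at its start, round $n$ therefore has expected total gap at most
$$\tau H\epsilon_n+2\|Q_n-Q^\star\|_\infty+\lambda_n\log|\mathcal A| .$$
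On the event of Theorem 4.2, this is at most $\tau H\epsilon_n+5H\lambda_n\log|\mathcal A|$. Azuma's inequality, with a union bound over $N$, adds $\tilde O(\sqrt N)$ to the sum. Summing (4) proves both parts.

**Part 4.** Let $\underline g>0$ be a lower bound on the nonzero gaps. On the same event, $\|Q_n-Q^\star\|_\infty\le\underline g/4$ after a deterministic number of rounds. The Boltzmann action is then suboptimal with probability at most $|\mathcal A|\exp(-\underline g/(2\lambda_n))$, which is summable. Only the exploration and martingale terms remain.

**Part 2.** A pause step at time $m$ belongs to a round $n>m^{2/3}$. Its gap is at most $2\|Q_n-Q^\star\|_\infty=\tilde O((m+1)^{-1/3})$. These steps contribute $\tilde O(N^{2/3})$.

An exploring round with index at least $N^{2/3}$ ends after time $N$, and each round explores independently with probability $\epsilon_0$. So, with probability at least $1-\delta$ and for all $N$, at most
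$$N^{2/3}+2+\epsilon_0^{-1}\log(2N^2/\delta)$$
rounds begin before time $N$. Their steps outside pauses also contribute $\tilde O(N^{2/3})$. ∎

## E Proof of Theorem 4.4

Let $Q_n^\circ=\langle\phi,x_n^\star\rangle$ be the optimal Q-function for the discount factor $\gamma_n$. Keep $g,B,\rho_n,\kappa_n$ from Appendix D. Optimal Q-functions are $H^2$-Lipschitz in the discount factor on $[0,\gamma]$. Hence $\|x_n^\star\|\le\rho_0/4$ and
$$\|x_{n+1}^\star-x_n^\star\|\le\frac{2H^2}{\sqrt\mu\,(n+n_0)}\mathbf 1\{t_n<2t_\star\}.$$

Both $\rho_n$ and $\kappa_n$ depend on $n,n_0$ only through $t_n$. Since $\mathfrak d<1/3$, we have $\rho_n/\sqrt{\kappa_n}\to0$. Choose $t_\star\ge1$ so that
$$16M\rho_n\le\mathfrak cg\sqrt{\kappa_n}\qquad\text{whenever }t_n\ge t_\star. \tag{15}$$
On $t_n\le2t_\star$, the radius has a positive lower bound that is independent of $K$ and $n_0$. A large $K$ therefore gives Assumption 3(a,b). Taking $n_0$ as in (5) gives Assumption 3(c). Assumption 2 and the bound on $|D_{n+1}|$ hold as before.

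Suppose $\|\Delta_n\|\le\rho_n$, so that $\|\Delta_{n+1}\|\le2\rho_n$. Let $a'$ be the greedy action for $Q_{n+1}$ at $s_n'$, and let $y$ be its gap under the discount factor $\gamma_{n+1}$. Then $0\le y\le4\rho_n$, so Assumption 5 gives $\mathbb E_ny\le16M\rho_n^2$. Furthermore,
$$\max_aQ_{n+1}(s_n',a)-\max_aQ^\circ_{n+1}(s_n',a)=\langle\phi(s_n',a'),\Delta_{n+1}\rangle-y .$$
Replacing $Q_{n+1},Q^\circ_{n+1}$ by $Q_n,Q_n^\circ$ changes the left side by at most $2\beta_nB$. The pair $(s'_n,a')$ is updated next with probability at least $1-\epsilon_0$. Thus
$$|\mathbb E_nD_{n+1}+e_n|\le\frac{\gamma}{\sqrt{1-\epsilon_0}}\big(\mathbb E_ne_{n+1}^2\big)^{1/2}+2\beta_nB+16\gamma_nM\rho_n^2 .$$
Since $\gamma_n=0$ for $t_n\le t_\star$, (15) verifies Assumption 1. Theorem 2.1 gives the error bound.

The warm-up has a fixed number of rounds. After it, round $n+1$ has conditional expected gap at most $\tau H\epsilon_n+16M\rho_n^2$. Azuma's inequality and Lemma F.1 give
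$$\mathcal R_N=\tilde O(N^{1-\mathfrak d}+N^{2\mathfrak d}+\sqrt N)=\tilde O(N^{1-\mathfrak d}).\qquad∎$$

## F Regret and the sum of gaps

**Lemma F.1.** *For any algorithm, with probability at least $1-\delta$ and for all $N\ge1$,*
$$\Big|\mathcal R_N-\sum_{m<N}\mathrm{gap}(S_m,A_m)\Big|\le H+H\sqrt{2N\log(4N^2/\delta)} .$$
*In particular, the difference is $o(N)$ almost surely.*

*Proof.* Let $J_m\in[0,H]$ be the $m$-th bracket in the definition of $\mathcal R_N$. The Bellman equation gives
$$J_m=\mathrm{gap}(S_m,A_m)+\gamma\,\mathbb E[J_{m+1}\mid\mathcal H_m].$$
Summing over $m<N$, the difference in the lemma equals
$$\gamma(J_N-J_0)+\gamma\sum_{m<N}\big(\mathbb E[J_{m+1}\mid\mathcal H_m]-J_{m+1}\big).$$
The sum is a martingale with increments bounded by $H$. Apply Azuma's inequality and a union bound over $N$. ∎
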